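# Saddles of an elastic manifold in high dimension: complexity at fixed index and broken translation invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the stationary points of a lattice elastic manifold of internal dimension $d$, in a Gaussian medium of dimension $N\to\infty$, according to their fraction $\alpha$ of unstable directions. The known annealed complexities of this model come from a saddle point that is uniform along the manifold. We prove that uniformity persists up to the typical index, in every volume and for confinement $0<\mu<\mu_c$, and we obtain the complexity there explicitly. At higher index uniformity fails. Let $d\le3$ and $0\le\mu<\mu_c$, and let $\alpha$ lie between a large multiple of the inverse Larkin volume and a fixed number below $1/2$. Then in large volume the dominant saddles break translation invariance, and their complexity exceeds that of every mixture of uniform states. For a string at small $\alpha$ and sufficiently weak disorder, the modulation is locally a lemniscatic wave of period $1/\alpha$. For a line with bending elasticity, at weak disorder and small $\mu$, the symmetry is already broken at positive complexity.

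---

An elastic line or membrane in a random medium has many mechanical equilibria, most of them unstable. A basic property of an equilibrium is its index, the number of its unstable directions. For an extended object one can also ask where the instability sits. It could be shared evenly among the points of the manifold, or it could form a pattern.

We use the model of [1,2]. A configuration is a field $\mathbf u(x)\in\mathbb R^N$ on the torus $\Omega=(\mathbb Z/L\mathbb Z)^d$, which has $n=L^d$ sites. Its energy is
$$
\mathcal H[\mathbf u]=\frac12\sum_{x,x'}A_{xx'}\,\mathbf u(x)\cdot\mathbf u(x')+\sum_xV(\mathbf u(x),x),\qquad A=\mu-t\Delta ,\tag{1}
$$
with $t>0$ and $\mu\ge0$. The potential is centered Gaussian, with
$$
\overline{V(\mathbf u,x)V(\mathbf u',x')}=N\,B\big(|\mathbf u-\mathbf u'|^2/N\big)\,\delta_{xx'} .\tag{2}
$$
Here $B$ is the Laplace transform of a positive measure with finite moments. We choose units with $4B''(0)=1$, so weak disorder means large $t$.

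The eigenvalues of $A$ are $a_k=\mu+t\epsilon_k$, where $\epsilon_k=\sum_i(2-2\cos k_i)$. We write $\int_k$ for the normalized sum over modes, or for the normalized integral when $L=\infty$. The Larkin mass $\mu_c$ solves $\int_k(\mu_c+t\epsilon_k)^{-2}=1$. For $d<4$ the Larkin length is $L_c=(t^2/3)^{1/(4-d)}$.

For a single particle, the mean numbers of stationary points and of minima were found in [3], and the dependence on the index by Bray and Dean [4]. Counts at fixed index are also available for spherical spin glasses and for non-gradient flows [5]. None of these models has an internal space.

For the manifold, Fyodorov and Le Doussal [2] computed the complexity $\Sigma_{\rm tot}$ of all stationary points and the complexity $\Sigma_{\rm st}$ of minima, using a saddle point independent of $x$. Ben Arous, Bourgade and McKenna [6] proved both formulas, and justified uniformity by a convexity property. Later work treats minima at fixed energy [7] and, assuming uniformity, general moments of the Hessian determinant [8].

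Our aim is to find the complexity at fixed index, and to decide whether the saddles that dominate it are uniform. Fixing the index is not a convex constraint, so the argument of [6] does not apply. We find that the answer changes with the index. The mechanism is related to the Peierls instability and the Kohn anomaly of a Fermi gas [9]. The closest mathematical precedent we know is the finding of Frank, Gontier and Lewin [10] that periodic potentials can beat constant ones in Lieb–Thirring inequalities.

To each stationary point we attach its index divided by $Nn$, and its *curvature profile* $\xi(x)=N^{-1}\sum_i\partial_i^2V(\mathbf u(x),x)$. Let $\mathcal N_{\alpha,\delta}$ count the stationary points whose index fraction is within $\delta$ of $\alpha$, and set
$$
\Sigma_L(\alpha)=\lim_{\delta\to0}\ \limsup_{N\to\infty}\frac{\log\overline{\mathcal N_{\alpha,\delta}}}{Nn}.\tag{3}
$$
We shall see that $\liminf$ gives the same value.

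For $\mu>0$ all our statements are annealed. For $\mu=0$ we count per unit volume of the center of mass. The force field is then stationary and mixing under rigid translations of $\mathbf u$. By the ergodic theorem, each mean count equals the almost sure density of such points in a single sample. Thus at $\mu=0$ our results describe the saddles actually present, whatever the sign of the complexity.

We start from the Kac–Rice formula. Write $\langle h\rangle=n^{-1}\sum_xh(x)$ and $\operatorname{tr}=n^{-1}\operatorname{Tr}$, and identify functions on $\Omega$ with diagonal matrices. Let $W$ be block diagonal, with $n$ independent GOE blocks of size $N$ and limiting spectrum $[-2,2]$. The spectral measure of $(A+\xi)\otimes I_N+W$ converges to a law $\rho_\xi$, and for $\operatorname{Im}\zeta>0$
$$
\int\frac{\rho_\xi(d\lambda)}{\lambda-\zeta}=\langle g\rangle,\qquad g(x)=\big[(A+\xi-\zeta-g)^{-1}\big]_{xx}.\tag{4}
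$$
The solution with $\operatorname{Im}g>0$ is unique, and it is analytic in $\xi$ and $\zeta$. These facts hold for any real symmetric $A$ [6,11]. Define
$$
f[\xi]=\int\log|\lambda|\,\rho_\xi(d\lambda),\qquad \nu[\xi]=\rho_\xi(-\infty,0),\qquad \mathcal S[\xi]=f[\xi]-\tfrac12\langle\xi^2\rangle-b_L ,
$$
where $b_L=\int_k\log a_k$ if $\mu>0$. Section 1 of the Supplementary Material (SM) gives $b_L$ for $\mu=0$ and proves that
$$
\Sigma_L(\alpha)=\max\{\mathcal S[\xi]:\ \nu[\xi]=\alpha\}.\tag{5}
$$
We call the maximizers *optimal profiles*. For small $\delta$, the saddles whose profile lies outside a given neighborhood of them contribute an exponentially small fraction of $\overline{\mathcal N_{\alpha,\delta}}$.

**Generating function of the index.** Formula (5) involves the implicit equation (4). That equation can be eliminated from the Legendre transform
$$
F_L(\theta)=\max_\alpha\,[\Sigma_L(\alpha)+\pi\theta\alpha]=\max_\xi\,\{\mathcal S[\xi]+\pi\theta\,\nu[\xi]\}.
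$$
Throughout, $z=\theta+i$ and logarithms are principal.

**Theorem 1.** *For every real $\theta$, $F_L(\theta)$ is the supremum over positive functions $y$ on $\Omega$ of*
$$
\Psi_\theta[y]=\operatorname{Re}\big[(1+i\theta)\operatorname{tr}\log(A-zy)\big]-\tfrac12|z|^2\langle y^2\rangle-b_L.\tag{6}
$$
*The identity between the two variational problems holds for any real symmetric $A$. For translation invariant $A$ it also holds with $\xi$ and $y$ both restricted to constants.*

*Proof.* The imaginary part of (4) gives $\operatorname{Im}g\ge|g|^2\operatorname{Im}g$, so $|g|\le1$. We use the identity
$$
\Lambda_\zeta[\xi]:=\int\log(\lambda-\zeta)\,\rho_\xi(d\lambda)=\operatorname{tr}\log(A+\xi-\zeta-g)+\tfrac12\langle g^2\rangle .\tag{7}
$$
By (4) the right side is stationary in $g$. Hence both sides have $\zeta$-derivative $-\langle g\rangle$, and their difference vanishes as $\zeta\to i\infty$. This proves (7). It also shows that $n\,\partial\Lambda_\zeta/\partial\xi(x)=g(x)$ and $|\Lambda_\zeta-(f-i\pi\nu)|\le|\zeta|$.

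Take $\zeta=z\eta$ with $\eta>0$, and consider
$$
P[\xi]=\operatorname{Re}\big[(1+i\theta)\Lambda_\zeta[\xi]\big]-\tfrac12\langle\xi^2\rangle,
$$
$$
Q[y]=\operatorname{Re}\big[(1+i\theta)\operatorname{tr}\log(A-z(y+\eta))\big]-\tfrac12|z|^2\langle y^2\rangle,\qquad y\ge0.
$$
Both tend to $-\infty$ at infinity, so both have maximizers.

At a maximizer of $P$ we have $\xi=\operatorname{Re}g-\theta y$, where $y=\operatorname{Im}g$. Therefore
$$
\xi-g=-zy,\qquad \operatorname{Re}[(1+i\theta)g^2]-\xi^2=-|z|^2y^2,\tag{8}
$$
and (7) gives $P[\xi]=Q[y]$.

Conversely, let $G=(A-z(y+\eta))^{-1}$. Since $(1+i\theta)z=i|z|^2$,
$$
n\,\partial Q/\partial y(x)=|z|^2\big(\operatorname{Im}G_{xx}-y(x)\big).
$$
This is positive when $y(x)=0$. So a maximizer of $Q$ is interior, and satisfies $y(x)=\operatorname{Im}G_{xx}$. Put $g(x)=G_{xx}$ and $\xi=\operatorname{Re}g-\theta y$. Then (8) holds and $g$ solves (4). By uniqueness, $Q[y]=P[\xi]$ and $y\le1$.

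Thus $\max P=\max Q$. As $\eta\to0$, $\max P$ tends to $F_L+b_L$. Also, $Q-b_L$ tends to $\Psi_\theta$ pointwise for $y>0$, and equals $\Psi_\theta[y+\eta]+O(\eta)$ for $0\le y\le1$. So $\max Q$ tends to $\sup\Psi_\theta+b_L$.

For constant profiles $g$ is constant, and the same argument applies. ∎

For a constant $y$ we write
$$
e_k=a_k-\theta y,\qquad D_k=e_k^2+y^2,\qquad \omega_k=\arg(e_k+iy)\in(0,\pi).
$$
Then $\Psi_\theta=\int_k(\frac12\log D_k+\theta\omega_k)-\frac12|z|^2y^2-b_L$, and
$$
\partial_y\Psi_\theta=|z|^2y\Big(\int_k D_k^{-1}-1\Big).\tag{9}
$$
At a stationary point,
$$
\int_k\frac1{D_k}=1,\qquad \pi\alpha(\theta,y):=\partial_\theta\Psi_\theta=\int_k(\omega_k-\sin\omega_k\cos\omega_k).\tag{10}
$$

**Uniform phase.** Let $0<\mu<\mu_c$. For $m\in[\mu,\mu_c)$, let $y>0$ solve $\int_k[(m+t\epsilon_k)^2+y^2]^{-1}=1$. Put $\theta=(\mu-m)/y\le0$, so that $e_k=m+t\epsilon_k$. Denote by $\alpha_m$ the index fraction (10). As $m$ increases from $\mu$ to $\mu_c$, $y$ and all the $\omega_k$ decrease to zero. So $\alpha_m$ decreases continuously from $\alpha_{\rm typ}:=\alpha_\mu$ to $0$.

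**Theorem 2.** *For all $d,L,t$ and $0<\mu\le m<\mu_c$, the only optimal profile at index $\alpha_m$ is the constant $\xi=m-\mu+\int_ke_k/D_k$, and*
$$
\Sigma_L(\alpha_m)=\int_k\Big[\frac12\log\frac{D_k}{a_k^2}-(m-\mu)\frac{e_k}{D_k}\Big]-\frac{(m-\mu)^2+y^2}{2}.\tag{11}
$$
*The function $\Sigma_L$ has its unique maximum at $\alpha_{\rm typ}$.*

*Proof.* Put $v=|z|y$ and $c_\theta=\theta/|z|$. Factoring out $\det A$ turns (6) into the Birman–Schwinger form
$$
\Psi_\theta=\operatorname{tr}\phi\big(A^{-1/2}vA^{-1/2}\big)-\tfrac12\langle v^2\rangle,\qquad \phi(s)=\int_0^s\frac{r\,dr}{1-2c_\theta r+r^2}.\tag{12}
$$
The branches agree by continuity along the segment from $0$ to $v$, and (12) extends to $v\ge0$.

For $\theta\le0$, the function $s\phi'(s)$ increases and $\phi'(s)/s$ strictly decreases. Thus $\phi(e^u)$ is convex and increasing in $u$, and $\phi(\sqrt r)$ is strictly concave in $r$.

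Under the first condition, Weyl's majorant theorem [12] says that the sum of $\phi$ over the moduli of the eigenvalues of a matrix is at most its sum over the singular values. Apply it to $vA^{-1}$. Then apply Jensen's inequality in the plane wave basis, where $X=A^{-1}v^2A^{-1}$ has diagonal entries $\langle v^2\rangle/a_k^2$. This gives
$$
\operatorname{tr}\phi\big(A^{-1/2}vA^{-1/2}\big)\le\operatorname{tr}\phi\big(\sqrt X\big)\le\int_k\phi\big(\langle v^2\rangle^{1/2}/a_k\big).
$$
Equality forces $X$ to be translation invariant, hence $v$ to be constant. Among constants, the bracket in (9) strictly decreases in $y$, and it is positive at $y=0$ because $\mu<\mu_c$. So $\Psi_\theta$ has a unique maximizer, the constant $y$ chosen above.

To return to $\xi$, introduce
$$
\mathcal F(\theta,h)=\max_\xi\big\{f[\xi]+\pi\theta\nu[\xi]-\tfrac12\langle(\xi-h)^2\rangle\big\}-b_L .
$$
By Theorem 1, this is the supremum of (6) with $A+h$ in place of $A$. Danskin's theorem [13] says that a directional derivative of a maximum over a compact set is the largest directional derivative among the maximizers. As the maximizing $y$ is unique, $\mathcal F$ is differentiable at $(\theta,0)$.

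Each maximizing $\xi$ gives a smooth function of $(\theta,h)$ that touches $\mathcal F$ from below, so the two gradients coincide. This yields $\nu[\xi]=\alpha_m$ and
$$
\xi(x)=\operatorname{Re}\Big[(1+i\theta)\int_k\frac1{e_k-iy}\Big]=m-\mu+\int_k\frac{e_k}{D_k}.
$$
This profile is therefore the unique optimal one at $\alpha_m$. Its value is $\Psi_\theta-\pi\theta\alpha_m$, which is (11). The case $\theta=0$ gives the last assertion. ∎

Formula (11) joins the two results of [2]. It equals $\Sigma_{\rm tot}$ at $m=\mu$ and tends to $\Sigma_{\rm st}$ as $m\to\mu_c$. For $L=1$ it is the parabola $\frac12(\mu^2-1)-\log\mu-(m-\mu)^2$, as expected from [4].

As a further check, evaluate (12) on constants with $a_k=tk^2$, $k\in\mathbb R^d$, $d<4$. The first term is proportional to $v^{d/2}\int_0^\infty\phi'(s)s^{-d/2}ds$. With $\theta=-\cot\psi$ and $0<\psi\le\pi/2$, the maximum is
$$
\Sigma_{\rm st}\left[\frac{\sin((1-d/2)\psi)}{(1-d/2)\sin\psi}\right]^{4/(4-d)},
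$$
understood as a limit when $d=2$. So $\Sigma_{\rm st}/\Sigma_{\rm tot}$ equals $2^{-2/3}$, $4/\pi^2$ and $1/4$ for $d=1,2,3$. The first two match the numerical values $0.63$ and $0.405$ of [2].

**Modulated phase.** We now send $L\to\infty$, after $N$. Let $F_L^0$ denote $F_L$ restricted to constant profiles. Section 2 of the SM proves the following for $\mu\ge0$ and $0<\alpha<1$.

(i) $F_L$ and $F_L^0$ converge to convex functions $F\ge F^0$. The limit $F^0(\theta)$ is the supremum of $\Psi_\theta$ over constants at $L=\infty$.

(ii) $\Sigma_L(\alpha)$ converges to $\Sigma(\alpha)=\min_\theta[F(\theta)-\pi\theta\alpha]$.

(iii) Put $\Sigma^0(\alpha)=\min_\theta[F^0(\theta)-\pi\theta\alpha]$. If $\Sigma(\alpha)>\Sigma^0(\alpha)$, there is $c>0$ such that every optimal profile satisfies $\langle|\nabla\xi|^2\rangle\ge c$ for all large $L$.

The function $\Sigma^0$ is the concave envelope of the uniform prediction, so it already allows macroscopic uniform domains to coexist. We call the index $\alpha$ *modulated* if $\Sigma(\alpha)>\Sigma^0(\alpha)$.

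**Theorem 3.** *Let $d\in\{1,2,3\}$ and $\alpha_1<1/2$. There is $C=C(d,\alpha_1)$ such that, for all $t$ and all $0\le\mu<\mu_c$, every index with*
$$
C\,L_c^{-d}\le\alpha\le\alpha_1
$$
*is modulated. Moreover, for $t\ge1$ and $0<\mu\le\mu_c/2$, the product $\alpha_{\rm typ}L_c^d$ lies between two positive constants depending only on $d$.*

The range is nonempty at weak disorder. Together, Theorems 2 and 3 then locate the loss of uniformity up to a constant factor when $0<\mu\le\mu_c/2$. It occurs when there are of order $N$ unstable directions per Larkin volume.

The proof rests on a stability criterion. For constant $y$ define
$$
\Pi(p)=\int_k\frac1{(e_k-iy)(e_{k+p}-iy)} .
$$

**Lemma.** *Let $0\le\mu<\mu_c$, and suppose that $\alpha\in(0,1)$ is not modulated. Then there is a minimizer $\theta$ of $F^0(\theta)-\pi\theta\alpha$, and there are maximizers $y_\pm\in(0,1]$ of $\Psi_\theta$ among constants, with*
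$$
\alpha(\theta,y_-)\le\alpha\le\alpha(\theta,y_+).
$$
*Both satisfy (10), and both satisfy $\operatorname{Im}[z\Pi(p)]\le1$ for all $p$.*

*Proof.* Let $\theta$ minimize $F(\theta)-\pi\theta\alpha$. Since $F\ge F^0$ and $\Sigma(\alpha)=\Sigma^0(\alpha)$, this $\theta$ also minimizes $F^0(\theta)-\pi\theta\alpha$, and $F(\theta)=F^0(\theta)$.

The derivative (9) is negative for $y>1$. By Fatou's lemma and $\int_ka_k^{-2}>1$, it is positive for small $y$, locally uniformly in $\theta$. So the maximizers stay in a compact subset of $(0,1]$. The number $\pi\alpha$ lies between the one-sided derivatives of $F^0$, and Danskin's theorem supplies $y_\pm$.

Let $y$ be either of them. Take $p\in(2\pi/L)\mathbb Z^d$ with $2p\ne0$ modulo $2\pi$. Expanding (6) gives
$$
\Psi_\theta[y+\delta\cos(p\cdot x)]=\Psi_\theta[y]+\tfrac14|z|^2\delta^2\big(\operatorname{Im}[z\Pi(p)]-1\big)+O(\delta^3).
$$
The remainder is uniform in $L$, because $\|(A-zy)^{-1}\|\le1/y$.

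Suppose $\operatorname{Im}[z\Pi(p)]>1$ for some $p$ at $L=\infty$. By continuity we may take $p/2\pi$ rational, with $2p\neq0$. Fix a small $\delta$ and let $L\to\infty$ along multiples of the denominator. This gives $F(\theta)>F^0(\theta)$, a contradiction. ∎

At large $\theta$ the modes with $e_k<0$ form a Fermi sea. We choose $p$ so that this sea almost touches its translate by $p$. The size of $\operatorname{Im}[z\Pi(p)]$ is then governed by $\int d^{d-1}r/(\varepsilon+r^2)$ with $\varepsilon\to0$, which diverges exactly when $d\le3$. Section 3 of the SM gives the estimates and completes the proof of Theorem 3.

**Elastic lines.** For $d=1$ we can identify the pattern. Let $\operatorname{sl}$ be the lemniscate sine, defined by $\operatorname{sl}''=-2\operatorname{sl}^3$, $\operatorname{sl}(0)=0$ and $\operatorname{sl}'(0)=1$. Its first positive zero is $\varpi=2\int_0^1(1-r^4)^{-1/2}dr\approx2.622$.

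**Theorem 4.** *Let $d=1$ and $0\le\mu\le1$. As $\alpha\to0$, uniformly in $t\ge\alpha^{-3}$,*
$$
\Sigma(\alpha)\sim-\tfrac23\varpi^4\,t^2\alpha^4,\qquad \Sigma^0(\alpha)\sim-\tfrac12\pi^4\,t^2\alpha^4 .\tag{13}
$$
*For $L$ large, every optimal profile satisfies $\langle(\xi-\xi_{\rm sl})^2\rangle=o(t^2\alpha^4)$, where*
$$
\xi_{\rm sl}(x)=-2t\,(\varpi/l_j)^2\operatorname{sl}^2\!\big(\varpi(x-x_j)/l_j\big)\quad\text{on }(x_j,x_j+l_j),\tag{14}
$$
*and $\xi_{\rm sl}=0$ elsewhere. The intervals depend on the profile. They are disjoint, have lengths $l_j=(1+o(1))/\alpha$, and cover a fraction $1-o(1)$ of the string.*

Each arch of the wave accounts for about $N$ unstable directions. The ratio of the two constants in (13) is about $0.647$, so the uniform prediction is wrong at leading order.

The complexity in (13) is negative. Modulation is nevertheless not restricted to negative complexity, as a line with bending elasticity shows.

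**Theorem 5.** *Let $d=1$ and $A=\mu+t\Delta^2$. For every sufficiently large $t$ there is an index $\alpha$ such that $\Sigma(\alpha)>\Sigma^0(\alpha)>0$ for all sufficiently small $\mu\ge0$.*

Theorems 4 and 5 are proved in Sections 4 and 5 of the SM.

Several questions remain. We have not found the exact index at which uniformity is lost. For Laplacian elasticity at $L=\infty$, we do not know whether this can happen while the complexity is still positive. Theorem 4 gives local order only, and Theorem 3 does not identify the pattern for $d=2,3$. It would be interesting to know whether the optimal profiles are exactly periodic, and which lattices they select.

---

# SUPPLEMENTARY MATERIAL

This part contains the proofs postponed in the main text. Sections 1 and 2, like the Lemma, apply both to $A=\mu-t\Delta$ and to $A=\mu+t\Delta^2$.

## 1. Counting at fixed index and profile

For $U\subset[0,1]\times\mathbb R^\Omega$, let $\mathcal N(U)$ count the stationary points whose index fraction and profile lie in $U$. At a fixed configuration, the gradient and the Hessian $\mathcal K$ are independent, and the law of $\mathcal K$ does not depend on the configuration. The Kac–Rice formula [14] therefore gives, as in [2,6],
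$$
\overline{\mathcal N(U)}=e^{-Nnb_L}\ \overline{|\det\mathcal K|\,\mathbf 1_U}.
$$
The prefactor is the integral over $\mathbf u$ of the density of $\nabla V$ at $-A\mathbf u$. For $\mu>0$ this gives $e^{-nb_L}=1/\det A$. For $\mu=0$, with the center of mass in a unit cube, it gives
$$
e^{-nb_L}=\Big(\frac{n}{4\pi|B'(0)|}\Big)^{1/2}\prod_{k\ne0}a_k^{-1}.
$$
In both cases $b_L\to\int_k\log a_k$ as $L\to\infty$.

By (2), $\mathcal K=(A+\xi)\otimes I_N+W^\circ$, where the blocks of $W^\circ$ are the traceless parts of those of $W$. The $\xi(x)$ are independent centered Gaussians of variance $(N+2)/N^2$, independent of $W^\circ$. Removing the traces does not affect (4).

**Continuity.** Since $|g|\le1$, the law $\rho_\xi$ has density at most $1/\pi$. Write $M=A+\xi$. The second moment of $\rho_\xi$ is $1+\operatorname{tr}M^2$, so
$$
-1\le f\le\tfrac12\log(1+\operatorname{tr}M^2).\tag{S1}
$$
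Let $\log_\eta\lambda=\frac12\log(\lambda^2+\eta^2)$. This function is $1/(2\eta)$-Lipschitz and satisfies
$$
\int_{\mathbb R}(\log_\eta\lambda-\log|\lambda|)\,d\lambda=\pi\eta .\tag{S2}
$$
For symmetric $M,M'$, the Hoffman–Wielandt inequality bounds the Wasserstein distance between the limiting laws by $[\operatorname{tr}(M-M')^2]^{1/2}$. Replace the logarithm by $\log_\eta$, and the indicator of the negative axis by a ramp of width $\eta$. Taking $\eta=[\operatorname{tr}(M-M')^2]^{1/4}$ gives
$$
|f-f'|+|\nu-\nu'|\le3\,[\operatorname{tr}(M-M')^2]^{1/4}.\tag{S3}
$$
In particular $\mathcal S$ and $\nu$ are continuous, and $\mathcal S\to-\infty$ at infinity.

We claim that $(Nn)^{-1}\log\overline{\mathcal N(U)}$ is asymptotically bounded by
$$
\sup\{\mathcal S[\xi]:(\nu[\xi],\xi)\in U\},
$$
from above for closed $U$ and from below for open $U$. This implies (5) and the statement following it. The determinant asymptotics are those of [6]. We give a short argument that includes the index.

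Let $\hat\rho_\xi$ be the empirical spectral measure of $\mathcal K$ at fixed $\xi$. For Lipschitz $h$, the variable $\int h\,d\hat\rho_\xi$ is an $O(1/N)$-Lipschitz function of standard Gaussians. It is therefore sub-Gaussian with variance parameter $O(N^{-2})$. Its mean tends to $\int h\,d\rho_\xi$. The convergence is locally uniform in $\xi$, because both are Lipschitz in $\xi$, uniformly in $N$.

**Upper bound.** By concentration, the conditional mean of $|\det\mathcal K|$ is at most
$$
\exp\Big(Nn\,\overline{\textstyle\int\log_\eta d\hat\rho_\xi}+O(1)\Big).
$$
The average in the exponent is at most $\log(C+|\xi|)$, so large $\xi$ can be neglected. On compact sets it is at most $f[\xi]+\eta+o(1)$.

Applying concentration to ramps shows that the index fraction differs from $\nu[\xi]$ by more than $\delta$ with probability at most $e^{-cN^2}$. By the Cauchy–Schwarz inequality this event is negligible. Laplace's method, followed by $\eta,\delta\to0$, gives the upper bound.

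**Lower bound.** Let $(\nu[\xi_0],\xi_0)\in U$, and set
$$
\mathcal Q=\{\xi_0+s+\chi:\ s\in[-\delta,\delta],\ \langle\chi\rangle=0,\ \|\chi\|_\infty\le\delta\}.
$$
Take $\delta$ small. By concentration on a finite net, with probability tending to one the following hold for all $\xi\in\mathcal Q$: the constraint $U$ is satisfied, and $\int\log_\eta d\hat\rho_\xi\ge f[\xi]-o(1)$.

The variable $s$ shifts all eigenvalues together. By (S2), the average over $\mathcal Q$ of $\int(\log_\eta\lambda-\log|\lambda|)\,d\hat\rho_\xi$ is therefore at most $\pi\eta/2\delta$, for every $W^\circ$. By Jensen's inequality, on the above event the average of $|\det\mathcal K|$ over $\mathcal Q$ is at least
$$
\exp\Big[Nn\Big(\min_{\mathcal Q}f-\frac{\pi\eta}{2\delta}-o(1)\Big)\Big].
$$
Bound the Gaussian density below by its minimum on $\mathcal Q$. Letting $N\to\infty$, then $\eta\to0$, then $\delta\to0$ proves the claim.

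## 2. The limit of large volume

We prove statements (i)–(iii). Cut the torus into $\lfloor L/R\rfloor^d$ cubes of side $R$ and a remainder. Close each cube into a torus, and delete $A$ on the remainder. This changes $M$ by a matrix whose square has normalized trace $O(1/R+R/L)$.

The limiting law of a direct sum is the weighted average of the laws of its summands. Let $\xi_j$ be the restriction of $\xi$ to the $j$th cube. Then (S1) and (S3) give
$$
\Big|\nu[\xi]-\frac{R^d}n\sum_j\nu[\xi_j]\Big|\le\varepsilon_{R,L},\qquad \mathcal S[\xi]-\frac{R^d}n\sum_j\mathcal S[\xi_j]\le\varepsilon_{R,L},\tag{S4}
$$
with $\varepsilon_{R,L}=C(1/R+R/L)^{1/4}+|b_L-b_R|$. If $\xi$ vanishes on the remainder, the second difference is also at least $-\varepsilon_{R,L}$.

**Proof of (i).** By (S4), $\limsup_L|F_L-F_R|\to0$ as $R\to\infty$. So $F_L$ converges, and by convexity it does so locally uniformly.

For constants, $\Psi_\theta$ converges uniformly on each interval $\delta\le y\le1$. By (9), values $y>1$ are irrelevant, and values $y<\delta$ improve on $y=\delta$ by at most $|z|^2\delta^2/2$. This identifies $F^0$.

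**Proof of (ii).** Testing constant profiles with $\nu=0$ and $\nu=1$ gives
$$
F_R(\theta)-\pi\theta\beta\ \ge\ F_R^0(\theta)-\pi\theta\beta\ \ge\ \pi|\theta|\min(\beta,1-\beta)-C .
$$
So for $0<\beta<1$ the minima over $\theta$ are attained in a fixed compact set, and they converge as $R\to\infty$. In particular $\limsup_L\Sigma_L\le\Sigma$.

The minimum of $F_R(\theta)-\pi\theta\beta$ is the concave envelope at $\beta$ of the upper semicontinuous function $\Sigma_R$. It is thus a convex combination of two values of $\Sigma_R$. Tile a larger torus with the two corresponding profiles, in the appropriate proportions. By (S4), for any $\varepsilon>0$, every sufficiently large torus carries a profile with $|\nu-\beta|<\varepsilon$ and $\mathcal S>\Sigma(\beta)-\varepsilon$.

To reach the index $\alpha$ exactly, take such profiles $\xi^\pm$ for $\beta=\alpha\pm3\varepsilon$, on one large torus of side $R'$. Tile a much larger torus with $\xi^-$. Then deform the tiles linearly into $\xi^+$, one at a time. Along this path $\nu$ crosses $\alpha$, while $\mathcal S\ge\min_\pm\Sigma(\alpha\pm3\varepsilon)-3\varepsilon$. The concave function $\Sigma$ is continuous on $(0,1)$, so (ii) follows.

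**Proof of (iii).** Suppose that a sequence of optimal profiles has $\langle|\nabla\xi|^2\rangle\to0$ as $L\to\infty$. Replace $\xi$ by its mean on each cube of side $R$. This does not increase $\langle\xi^2\rangle$. By the Poincaré inequality and (S3), it changes $f$ and $\nu$ by $o(1)$. Then (S4) gives, for every $\theta$,
$$
\Sigma(\alpha)+\pi\theta\alpha\le F_R^0(\theta)+\limsup_L\varepsilon_{R,L}.
$$
Letting $R\to\infty$ yields $\Sigma(\alpha)\le\Sigma^0(\alpha)$, which proves (iii).

Finally, by (S3) and the continuity of $\int_k\log a_k$, the functions $F$ and $F^0$ are continuous in $\mu\ge0$, locally uniformly in $\theta$. Hence $\Sigma(\alpha)$ and $\Sigma^0(\alpha)$ are continuous in $\mu\ge0$.

## 3. Instability of the uniform solution for $d\le3$

Here $L=\infty$. Put $\lambda_c=t^{-4/(4-d)}$, a constant multiple of $L_c^{-2}$. We describe a solution of (10) by a Fermi level and a width,
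$$
E=(\theta y-\mu)/t,\qquad \gamma=y/t\le1/t .
$$
Then $e_k=t(\epsilon_k-E)$, and
$$
I:=\int_k\frac1{(\epsilon_k-E)^2+\gamma^2}=t^2=\lambda_c^{d/2-2},\qquad \theta=\frac{E+\mu/t}{\gamma}.\tag{S5}
$$
For $0<s\le1$ and $j=2,3$ we have $\int_k(\epsilon_k+s)^{-j}\asymp s^{d/2-j}$. In particular $\mu_c/t\asymp\lambda_c$ for $t\ge1$.

**Solutions with bounded $E/\gamma$.** Let $t\ge1$, $\mu<\mu_c$ and $K\ge1$. We claim that
$$
E\le K\gamma\quad\Longrightarrow\quad \alpha(\theta,y)\le C_K\lambda_c^{d/2}\ \text{ and }\ \theta\le C_K.\tag{S6}
$$

For the first bound, note that $(\epsilon_k-E)^2+\gamma^2\ge c_K(\epsilon_k+\gamma)^2$. So (S5) gives $\gamma\le C_K\lambda_c$. The angle $\omega_k$ is bounded away from $\pi$, hence
$$
\omega_k\le C_K\sin\omega_k\le C_K'\,\gamma/(\epsilon_k+\gamma).
$$
Since $\omega-\sin\omega\cos\omega\le\frac23\omega^3$, we obtain $\alpha(\theta,y)\le C_K\gamma^{d/2}$, as required.

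For the second bound we may assume $\theta\ge1$. If $E\le0$, then $a_k\ge\theta y$ and
$$
a_k^2-D_k=2a_k\theta y-(1+\theta^2)y^2\ge0 .
$$
This contradicts $\int_kD_k^{-1}=1<\int_ka_k^{-2}$. So $0<E\le K\gamma$, and $(\epsilon_k-E)^2+\gamma^2\le C_K(\epsilon_k+\gamma)^2$. Now (S5) gives $\gamma\ge c_K\lambda_c$. As $\mu/t\le C\lambda_c$, it follows that $\theta\le C_K$.

**The typical index.** At $\theta=0$ we have $E\le0$, so (S6) gives $\alpha_{\rm typ}\le C\lambda_c^{d/2}$. Also $\int_k(a_k+y)^{-2}\le\int_kD_k^{-1}=1$, so $y\ge\mu_c-\mu$. If $\mu\le\mu_c/2$, then $\omega_k\ge\arctan\frac12$ wherever $t\epsilon_k\le\mu_c/2$. This set has measure at least $c\lambda_c^{d/2}$. The second part of Theorem 3 follows.

**Reduction to a sharp Fermi surface.** Suppose the first part of Theorem 3 fails. Then there is a sequence of parameters $(t,\mu,\alpha)$ with $\alpha\le\alpha_1$ not modulated and $\alpha L_c^d\to\infty$. Necessarily $t\to\infty$. Take $\theta$ and $y_\pm$ from the Lemma.

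By the first bound in (S6), the solution $y_+$ has $E/\gamma\to\infty$. Hence $\theta\to\infty$. By the second bound, $y_-$ also has $E/\gamma\to\infty$. From now on we use $y=y_-$.

We have $\limsup E<2d$. Otherwise, since $\gamma\to0$, along a subsequence $\omega_k\to\pi$ on $\{\epsilon_k<2d\}$. This set has measure $1/2$, which contradicts $\alpha(\theta,y_-)\le\alpha_1$.

The Cauchy–Schwarz inequality and (10) give $|\Pi|\le1$. Using $\theta y\ge tE$, we find
$$
\operatorname{Im}[z\Pi(p)]\ge\theta\operatorname{Im}\Pi(p)-1\ge\frac{EJ}{I}-1\tag{S7}
$$
whenever the integral
$$
J=\int_k\frac{\epsilon_k+\epsilon_{k+p}-2E}{[(\epsilon_k-E)^2+\gamma^2]\,[(\epsilon_{k+p}-E)^2+\gamma^2]}
$$
is nonnegative. It remains to choose $p$ so that $EJ/I\to\infty$.

**The Kohn anomaly.** Define $\kappa\in(0,\pi/2)$ by $2d(1-\cos\kappa)=E+\gamma$. Then $\kappa^2\asymp E$ and $\gamma/\kappa^2\to0$.

For $d\le3$, the density of states of $\epsilon_k$ is at most $C\epsilon^{d/2-1}$ on any interval $(0,E_1]$ with $E_1<2d$. The modes with $|\epsilon_k-E|\le cE$ therefore contribute at most $CE^{d/2-1}/\gamma$ to $I$. The other modes contribute at most $C\int_k(\epsilon_k+E)^{-2}\le CE^{d/2-2}$. Thus
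$$
I\le C\kappa^{d-2}/\gamma .\tag{S8}
$$

Take $p=2\kappa(1,\dots,1)$ and write $k=q-p/2$. Then $\epsilon_{q\pm p/2}-E=\sigma\pm\tau$, where
$$
\sigma=\gamma+2\cos\kappa\sum_i(1-\cos q_i),\qquad \tau=2\sin\kappa\sum_i\sin q_i .
$$
The numerator of $J$ is $2\sigma>0$, so we may restrict the domain of integration.

Near $q=0$ use the coordinates $r_i=\sin q_i$, for which $dq\ge dr$. Split $r$ into its component $r_\parallel$ along $(1,\dots,1)$ and its transverse part $r_\perp$. Then
$$
\gamma\le\sigma\le\gamma+2|r|^2,\qquad \tau=2\sqrt d\,r_\parallel\sin\kappa .
$$
Fix $|r_\perp|\le\kappa/8$ and put $\ell=\gamma+|r_\perp|^2$. Far enough along the sequence, $\ell\le\kappa^2/32$. Let $r_\parallel$ run from $0$ to $4\ell/\kappa\le\kappa/8$. On this segment $\sigma\le3\ell$ and $|\partial(\sigma-\tau)/\partial r_\parallel|\le C\kappa$.

At the start of the segment $\sigma-\tau\ge\gamma$. At its end $\tau\ge16\ell/\pi>\sigma$. Hence $0\le\sigma-\tau\le\gamma$ on an interval of length at least $c\gamma/\kappa$. There the integrand of $J$ is at least
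$$
\frac{2\sigma}{5\sigma^2\cdot2\gamma^2}\ge\frac1{15\,\ell\gamma^2}.
$$
Integrating over $r_\perp$ and using (S8), we obtain
$$
\frac{EJ}{I}\ge c\,\kappa^{3-d}\int_{|r_\perp|\le\kappa/8}\frac{d^{d-1}r_\perp}{\gamma+|r_\perp|^2}=c\int_{|r|\le1/8}\frac{d^{d-1}r}{\gamma/\kappa^2+|r|^2}.
$$
For $d=1$ the last integral means $\kappa^2/\gamma$. It tends to infinity for $d=1,2,3$. By (S7) this contradicts the Lemma, and Theorem 3 is proved. ∎

## 4. The string at small index

In this section $L\to\infty$ first, and $o(1)$ refers to $\alpha\to0$. By (S1),
$$
\big|\mathcal S[\xi]+\tfrac12\langle\xi^2\rangle\big|\le C\log\big(t+\langle\xi^2\rangle\big).
$$
The hypothesis $t\ge\alpha^{-3}$ gives $t^2\alpha^4\ge t^{2/3}$. So to leading order we must minimize $\langle\xi^2\rangle$ at fixed $\nu$, and shifts of $\xi$ by $O(1)$ are negligible. Since $\|W\|\to2$,
$$
\frac{\#\{\text{eigenvalues of }A+\xi\text{ below }-2\}}L\ \le\ \nu[\xi]\ \le\ \frac{\#\{\text{eigenvalues of }A+\xi\text{ at most }2\}}L .\tag{S9}
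$$
This leaves an eigenvalue optimization problem of a classical type [15].

We need the sharp inequality
$$
\Gamma\int_0^1u^4\le\Big(\int_0^1u'^2\Big)^2\quad\text{on }H_0^1(0,1),\qquad \Gamma=\tfrac43\varpi^4 .\tag{S10}
$$
An optimizer exists by compactness. Its modulus is also an optimizer, and solves $-u''=cu^3$. So the optimizers are the multiples of $\operatorname{sl}(\varpi s)$. The constant follows because $\operatorname{sl}^4$ and $\operatorname{sl}'^2$ have means $1/3$ and $2/3$.

**Lower bound on $\langle\xi^2\rangle$.** Let $\nu[\xi]=\alpha$ and $w=(2-\xi)/t$. By (S9), $-\Delta-w$ has at least $\alpha L$ nonpositive eigenvalues. After deleting the site $0$, at least $n_0=\lceil\alpha L-1\rceil$ remain.

Solve $-\Delta\psi=w\psi$ with $\psi(0)=0$ and $\psi(1)=1$, and interpolate linearly. By Sturm's oscillation theorem [16], $\psi$ has at least $n_0$ zeros in $(0,L]$. Let $I_j=(x_j,x_j+l_j)$ be the first $n_0$ nodal intervals.

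On $I_j$, normalize $u(s)=\psi(x_j+l_js)$ so that $\int_0^1u'^2=1$. Then $|u|\le\frac12$, so the total variation of $u^4$ is at most $1$. Summation by parts and the Cauchy–Schwarz inequality give
$$
\frac1{l_j^2}=\Big(\sum_{I_j}w\psi^2\Big)^2\le\Big(\sum_{I_j}w^2\Big)\Big(\sum_{I_j}\psi^4\Big)\le\Big(\sum_{I_j}w^2\Big)\Big(l_j\int_0^1u^4+1\Big).\tag{S11}
$$
By (S10), $\sum_{I_j}w^2\ge\Gamma(l_j+\Gamma)^{-3}$. Since $\sum_jl_j\le L$, Jensen's inequality yields $\langle w^2\rangle\ge\Gamma\alpha^4(1-o(1))$.

**Upper bound.** Fix $\varepsilon>0$ and let $l=\lfloor1/\alpha\rfloor-1$. On $\lfloor L/l\rfloor\ge\alpha L$ consecutive cells of length $l$, put
$$
w_0(x)=2(1+\varepsilon)(\varpi/l)^2\operatorname{sl}^2(\varpi x/l),
$$
and put $w_0=0$ elsewhere. The restrictions of $\operatorname{sl}(\varpi x/l)$ to distinct cells are orthogonal for the quadratic form of $-\Delta-w_0$. For large $l$ each has negative energy, by Riemann sum approximation.

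By (S9) and $\mu\le1$, the profile $\xi=-tw_0-3$ therefore has $\nu\ge\alpha$. The constant profile $2$ has $\nu=0$. On the segment between them there is a profile with $\nu=\alpha$, and by convexity it has $\langle\xi^2\rangle\le(1+\varepsilon)^2\Gamma t^2\alpha^4(1+o(1))$. This proves the first formula in (13).

Among constants with $\nu=\beta$, (S9) shows that the least $|\xi|$ is $4t\sin^2(\pi\beta/2)+O(1)$. The function $16\sin^4(\pi\beta/2)$ agrees near $0$ with its convex envelope on $[0,1]$, and it is asymptotic to $\pi^4\beta^4$. This gives the second formula in (13).

**Shape of the optimal profiles.** An optimal profile has $\langle w^2\rangle=\Gamma\alpha^4(1+o(1))$, so it asymptotically saturates the lower bound. By strict convexity of $l^{-3}$, all but $o(n_0)$ of the intervals satisfy
$$
\alpha l_j=1+o(1),\qquad l_j^3\sum_{I_j}w^2=\Gamma+o(1).
$$
These intervals cover a fraction $1-o(1)$ of the string. They also carry all but $o(\alpha^4L)$ of $\sum w^2$.

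On each of them, (S10) and (S11) are asymptotic equalities. By the compact embedding $H_0^1\subset C^0$, the function $u$ is uniformly close to a multiple of $\operatorname{sl}(\varpi s)$. Near equality in the Cauchy–Schwarz inequality makes $w$ close, in relative $\ell^2$ norm, to the positive multiple of $\psi^2$ with the same norm. This is (14), and Theorem 4 is proved. ∎

## 5. The line with bending elasticity

By continuity in $\mu$ (Section 2), it suffices to take $\mu=0$, so that $a_k=t\epsilon_k^2$. Write $\theta=\cot\vartheta$ with $0<\vartheta<\pi$, and put $\chi=(\pi+3\vartheta)/4$.

For constant profiles, measure $v$ in units of $t^{-1/7}$ and $k$ in units of $t^{-2/7}$. Since $\epsilon_k\ge4k^2/\pi^2$ on $[-\pi,\pi]$, dominated convergence in (12) gives
$$
t^{2/7}\Psi_\theta\ \longrightarrow\ \int_{\mathbb R}\frac{dk}{2\pi}\,\phi(v/k^4)-\frac{v^2}2=\frac{\sqrt2\sin\chi}{\sin\vartheta}\,v^{1/4}-\frac{v^2}2 .
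$$
The convergence is locally uniform in $(\theta,v)$, and the left side is at most $Cv^{1/4}-v^2/2$. So the rescaled maximizers converge to $v_*$, and $t^{2/7}F^0\to\tilde F$, where
$$
v_*^{7/4}=\frac{\sqrt2\sin\chi}{4\sin\vartheta},\qquad \tilde F(\theta)=\tfrac72v_*^2 .
$$
The function $\tilde F$ is nondecreasing, convex, analytic and not affine. It is therefore strictly convex and increasing.

Take $\vartheta_1=0.18$, $\theta_1=\cot\vartheta_1$ and $\pi\alpha=t^{-2/7}\tilde F'(\theta_1)$. As $t\to\infty$, every minimizer of $F^0(\theta)-\pi\theta\alpha$ tends to $\theta_1$. With all quantities evaluated at $\vartheta_1$,
$$
\frac{t^{2/7}\Sigma^0(\alpha)}{\tilde F}\ \longrightarrow\ 1-\frac{\theta\tilde F'}{\tilde F}=1-\frac87\cos^2\vartheta+\frac37\sin2\vartheta\,\cot\chi .
$$
The last two terms are $-1.1062$ and $0.1149$, to four decimals. Hence $\Sigma^0(\alpha)>0$ for large $t$.

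The function $\Pi$ is unchanged by the rescaling and converges in the same way. With $\kappa=v_*^{1/4}e^{i\vartheta/4}$, its limit is the Fourier transform of $G(x)^2$, where
$$
G(x)=\int_{\mathbb R}\frac{dk}{2\pi}\,\frac{e^{ikx}}{k^4-\kappa^4}=\frac{ie^{i\kappa|x|}-e^{-\kappa|x|}}{4\kappa^3}.
$$
Setting $p^2=4s\sqrt{v_*}$, we find
$$
4\sqrt2\,\sin\chi\ \,z\Pi(p)=e^{-i\vartheta/4}\left[\frac{i}{s-e^{i\vartheta/2}}+\frac1{s+e^{i\vartheta/2}}-\frac{1+i}{s-\frac i2e^{i\vartheta/2}}\right].
$$
At $\vartheta=0.18$ and $s=1.08$, the three terms on the right, including their prefactor, have imaginary parts $5.81$, $-0.04$ and $-1.05$, to two decimals. Their sum exceeds $4.7$, while $4\sqrt2\sin\chi<4.51$. Thus $\operatorname{Im}[z\Pi(p)]>1$ for large $t$. By the Lemma, $\alpha$ is modulated, which proves Theorem 5. ∎
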